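# A LOWER BOUND FOR ALL DROPPING RULES IN THE PROJECTION METHOD FOR UNCAPACITATED FACILITY LOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The projection method of Conn and Cornuéjols solves the strong relaxation of the uncapacitated facility location problem by minimizing its condensed dual. Like the simplex method, it leaves open which activity to drop at a stationary point. We show that no rule for this choice makes it polynomial. For every $d\ge2$ we construct a metric instance with equal fixed costs, $m=O(d^2)$ clients, $O(d^3)$ sites and integer data of polynomial length, on which the method performs at least $2^d=2^{\Omega(\sqrt m)}$ iterations in exact arithmetic. This holds for both line searches and both initial points used in its authors' experiments. Every stationary point encountered is nondegenerate, and each one but the last violates exactly one optimality condition. From the first of these points, the uncondensed dual has a simplex path of quasi-polynomial length to the optimum. Thus condensing the dual can remove every short descent path.

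## 1. Statement of the Problem

An instance of the uncapacitated facility location problem consists of a set $I$ of $m$ clients, a set $J$ of $n$ sites, a profit $c_{ij}$ for serving client $i$ from site $j$, and a cost $f_j\ge0$ for opening site $j$. It is *metric* if the numbers $-c_{ij}$ are distances in a metric on $I\cup J$. The strong linear programming relaxation is

$$\text{Max}\ \sum_{i,j}c_{ij}y_{ij}-\sum_j f_jx_j\quad\text{subject to}\quad \sum_j y_{ij}=1,\qquad 0\le y_{ij}\le x_j\le1. \tag{1.1}$$

Its dual is

$$\text{Min}\ \sum_i u_i+\sum_j t_j\quad\text{subject to}\quad w_{ij}\ge c_{ij}-u_i,\qquad t_j\ge\sum_i w_{ij}-f_j,\qquad w,t\ge0. \tag{1.2}$$

Write $a^+=\max(0,a)$. Eliminating $w$ and $t$ gives the *condensed dual*

$$\text{Min}\ F(u)=\sum_i u_i+\sum_j S_j(u)^+,\qquad S_j(u)=\sum_i(c_{ij}-u_i)^+-f_j. \tag{1.3}$$

The minimum is attained in the polyhedron

$$\mathcal P=\{u\in\mathbb R^m: S_j(u)\le0\text{ for all }j\in J\}, \tag{1.4}$$

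on which $F$ is linear.

Conn and Cornuéjols [7] minimize $F$ by a projection method. It disregards a breakpoint $u_i=c_{ij}$ whenever $S_j(u)<0$, and so passes in one step over many points at which the simplex method for (1.2) would pivot. However, each of these pivots is also an opportunity to change direction. We ask whether their loss matters. *If the activities to be dropped are chosen in the best possible way, does the method always finish quickly?*

The answer is no. We construct instances on which the method has no choice at any iteration and performs $2^{\Omega(\sqrt m)}$ iterations. Section 2 states the two theorems behind this result, and Sections 3 and 4 prove them. Section 5 deduces the iteration count. Section 6 makes the comparison with (1.2) and with Erlenkotter's heuristic. Section 7 gives a further consequence and the limits of the result.

The rest of this section reviews earlier work. Since Klee and Minty [12], exponential examples have been found for many individual simplex pivot rules; see Amenta and Ziegler [1]. Black [4] treats whole families of rules, and Black and Xue [6] treat all coherent monotone paths. An exponential bound for *all* rules, in terms of the number of inequalities, is impossible, because the argument of Kalai and Kleitman [11] always provides a monotone path of quasi-polynomial length.

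Exponential bounds for all rules are known for the active-set method with nonlinear objectives. They are due to Disser and Mosis [8] and to Bach, Disser, Huiberts and Mosis [2]. These concern nonconvex problems; in [2] a convex function is maximized. Our problem is convex, and is equivalent to a linear program of polynomial size. We know of no earlier superpolynomial bound for the method of [7], even for one rule.

The closest geometric result is due to Black [5]. He obtains lattice polytopes in which the only monotone path from a certain vertex is exponentially long. They are Minkowski sums of convex hulls of exponentially many points, and are based on a 0,1 lifting of a parabola as in Kortenkamp et al. [13]. Lemma 3.2 below is a nondegenerate form of the same mechanism. Our main contribution, in Lemmas 3.3 and 3.4, is to cut out such a path with polynomially many constraints, each having a single layer of positive parts. The identity we start from uses repeated reflection, in the spirit of Ben-Tal and Nemirovski [3].

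Finally, Průša and Werner [14] proved that solving the facility location relaxation is as hard as general linear programming. Section 4 borrows the device, used in such reductions, of encoding coefficients by short equations. Here it must preserve the multipliers' signs along a whole path, and not only the optimal solutions.

## 2. Motivation and Theory

Let $e$ be the vector of ones and $e_i$ the $i$th unit vector. Define

$$J^o(u)=\{j:S_j(u)=0\},\qquad I_j^+(u)=\{i:c_{ij}>u_i\}.$$

The sites in $J^o(u)$ are the *activities of type i*. An *activity of type ii* is a client $i$ with $u_i=c_{ij}$ for some $j$ such that $S_j(u)\ge0$.

We need the method of [7] only at points of $\mathcal P$ that have no activity of type ii. At such a point, $\nabla S_j$ for $j\in J^o$ is minus the incidence vector of $I_j^+$. An iteration is as follows.

(1) Project $-e$ onto the subspace orthogonal to the vectors $\nabla S_j$, $j\in J^o$. If the projection is nonzero, take it as the search direction and go to (3).

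(2) Otherwise the point is *stationary*. Solve

$$e=-\sum_{j\in J^o}x_j\nabla S_j. \tag{2.1}$$

(In the notation of [7], $x_j=-\lambda_j$.) If $0\le x_j\le1$ for all $j$, stop: the point is optimal. Otherwise drop some $j$ with $x_j\notin[0,1]$, and recompute the projection without it.

(3) Search along the direction. Line search LS1 advances until $F$ begins to increase or a retained $S_j$ ceases to be zero. Line search LS2 also stops when some $S_j$ is about to become positive.

A *dropping rule* is any way of making the choice in (2). It may be randomized, and may use the history of the run and unlimited computation. The *standard initial points* are the two used in [7, Section 5]: $u=0$, and the point at which each $u_i$ is the second largest $c_{ij}$.

Throughout, $d\ge2$ and

$$N=2^d,\qquad D=d(d+1)/2,\qquad \Lambda=(D-1)(N-2)\ge2^d.$$

**Theorem 2.1.** *One can construct, in time polynomial in $d$, a metric instance with integer data, equal fixed costs, $m=O(d^2)$ and $n=O(d^3)$, for which there are points $u^1,\dots,u^\Lambda\in\mathcal P$ with the following properties.*

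*(a) At $u^k$ there are exactly $m$ activities of type i and none of type ii. Their gradients are linearly independent.*

*(b) Let $x^k$ solve (2.1) at $u^k$. For $k<\Lambda$, one component of $x^k$ lies in $(-1/m,0)$ and the others lie in $(0,1)$. All components of $x^\Lambda$ lie in $(0,1)$.*

*(c) For $k<\Lambda$, we have $F(u^{k+1})<F(u^k)$. Every $j$ with $x_j^k>0$ belongs to $J^o(u^{k+1})$ and satisfies $I_j^+(u^{k+1})=I_j^+(u^k)$.*

*(d) Both standard initial points have the form $u^1+\theta e$ with $\theta>0$.*

We first obtain such a path when linear forms are allowed in place of the variables $u_i$. The forms must be cheap to compute, since each addition will cost a client.

A *program* is a list $z_1,\dots,z_{m_0}$ of linear forms on $\mathbb R^D$. Its first $D$ entries are the coordinates. Every later entry is $-z_a$ or $-z_a-z_b$, where $a$ and $b$ are distinct earlier positions. The same form may occur more than once. Copying, adding, subtracting and doubling each take a bounded number of entries. We consider convex functions

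$$G_j=b_j+\sum_{i\in E_j}z_i+\sum_{i\in H_j}(z_i+b_{ij})^+,\qquad E_j\cap H_j=\emptyset,\quad |E_j|\ge2, \tag{2.2}$$

and call $z_i+b_{ij}$, $i\in H_j$, the *hinges* of $G_j$.

**Theorem 2.2.** *There are a program of length $m_0=O(d^2)$, an entry $z_o$ of it, $d(D-1)$ functions of the form (2.2), and points $X^1,\dots,X^\Lambda\in[-2,2]^D$ with the following properties.*

*(a) At $X^k$ no hinge vanishes and every $G_j$ is nonpositive. Exactly $D$ of the $G_j$ vanish, and their gradients are linearly independent.*

*(b) Write $\nabla z_o=\sum_j\xi_j\nabla G_j(X^k)$, summing over these $D$ functions. For $k<\Lambda$, one $\xi_j$ is negative and the others are positive. For $k=\Lambda$, all are positive. Always $|\xi_j|\le2^{O(d)}$.*

*(c) For $k<\Lambda$, we have $z_o(X^{k+1})>z_o(X^k)$. Every $G_j$ with $\xi_j>0$ vanishes at $X^{k+1}$, and its hinges have the same signs there as at $X^k$.*

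*The program, the functions and $X^1$ are rational and computable in time polynomial in $d$.*

There are few functions $G_j$ and many points $X^k$, so a function must be able to return to the active set with a new gradient. A small example shows how. The chords joining the points $(t,t^2)$, $t=-3,-1,1,3$, give the inequalities

$$y\ge-4t-3,\qquad y\ge1,\qquad y\ge4t-3.$$

The first and third combine into

$$(4t)^++(-4t)^+-3-y\le0.$$

Along the chords, this constraint is active, then inactive, then active again. Its hinges change sign at $(0,1)$, where its value is $-4$, so the change creates no activity.

In general we take the $N-1$ chords between consecutive odd integers from $-N+1$ to $N-1$. We group them by the largest power of two dividing the midpoint. In a suitable space of dimension $D$, each of the $d$ groups combines into one constraint. We then use $D-1$ slightly different parabolas, which leaves one direction of descent at each vertex.

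## 3. Proof of Theorem 2.2

The proof uses five lemmas. The first two construct the path from exponentially many linear inequalities. The next two combine these inequalities, and the last counts the entries of the program.

A *sign vector* is $\beta=(\beta_0,\dots,\beta_d)\in\{-1,1\}^{d+1}$ with $\beta_d=1$. Index the coordinates of $X\in\mathbb R^D$ by the pairs $0\le p<q\le d$, and define $v(\beta)$ by $v_{pq}(\beta)=\beta_p\beta_q$.

The functions $1$ and $\beta_p\beta_q$ are linearly independent on the sign vectors. Hence, for each polynomial $g$ of degree at most two, there is a unique affine function $\langle g\rangle$ on $\mathbb R^D$ with $\langle g\rangle(v(\beta))=g(\beta)$ for all sign vectors $\beta$.

For $0\le s<d$ put $R_s=\sum_{l\le s}2^l\beta_l$. Note that $\beta_sR_s=|R_s|\ge1$. Let

$$T=\langle R_{d-1}\rangle=\sum_{l<d}2^lX_{ld},\qquad Y=\langle R_{d-1}^2\rangle=\text{const}+\sum_{p<q<d}2^{p+q+1}X_{pq}.$$

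For each odd $t$ with $|t|<N$, exactly one point $v(\beta)$ has $T=t$. Call it $v[t]$.

Number the pairs other than $(0,d)$ by $r=1,\dots,D-1$, and set

$$K=4N,\qquad C=Kd^2,\qquad y_r=CY+X_r.$$

**Lemma 3.1.** *The functions $T,y_1,\dots,y_{D-1}$ are affine coordinates on $\mathbb R^D$. Two points that differ by at most $\delta$ in each of them differ by at most $3N\delta$ in each $X_{pq}$.*

*Proof:* Let $\Delta$ denote the difference between the two points. We have $\Delta X_r=\Delta y_r-C\Delta Y$, and $\Delta Y=\sum_r a_r\Delta X_r$ with $a_r\ge0$. Therefore

$$\Big(1+C\sum_r a_r\Big)\Delta Y=\sum_r a_r\Delta y_r.$$

This gives $|C\Delta Y|\le\delta$ and $|\Delta X_r|\le2\delta$. The formula for $T$ then gives $|\Delta X_{0d}|\le\delta+2N\delta$. Taking $\delta=0$ proves the first assertion. □

Let $\mathcal T$ be the set of even integers $\tau$ with $|\tau|\le N-2$. For $\tau\in\mathcal T$ define

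$$\mu_{r\tau}=\tfrac12\big(v_r[\tau+1]+v_r[\tau-1]\big),\qquad \nu_{r\tau}=\tfrac12\big(v_r[\tau+1]-v_r[\tau-1]\big),$$

$$\ell_{r\tau}(t)=C(\tau^2+1)+\mu_{r\tau}+(2C\tau+\nu_{r\tau})(t-\tau).$$

Then $\ell_{r\tau}(t)=y_r(v[t])$ for $t=\tau\pm1$. The slopes have absolute value at most $2CN$, and they increase by at least $4C-2$ from $\tau$ to $\tau+2$. Thus $\Gamma_r=\max_\tau\ell_{r\tau}$ interpolates the values $y_r(v[t])$, and its breakpoints are the odd $t$ with $|t|\le N-3$.

Let $0<\varepsilon\le1/(2CD)$; its value is fixed at the end of the section. Define

$$L_{r\tau}=y_r-\ell_{r\tau}(T-r\varepsilon),\qquad \varphi=T+\sum_r L_{r,N-2}. \tag{3.1}$$

Consider the polygonal curve given by $y_r=\Gamma_r(T-r\varepsilon)$ for all $r$, parametrized by $T$. Its corners occur at

$$T=t+r\varepsilon,\qquad t\text{ odd},\quad |t|\le N-3,\quad 1\le r\le D-1.$$

There are $\Lambda$ corners. Call them $X^1,\dots,X^\Lambda$, in order of increasing $T$.

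**Lemma 3.2.** *Statements (a)–(c) of Theorem 2.2 hold for these points, with the affine functions $-L_{r\tau}$ in place of the $G_j$ and with $-\varphi$ in place of $z_o$. At the corner with $T=t+r\varepsilon$, every vanishing function has $\tau=t\pm1$, and*

$$\|X^k-v[t]\|_\infty\le6CN^2D\varepsilon. \tag{3.2}$$

*Proof:* Every $L_{r'\tau}$ is nonnegative on the curve. At the given corner, those that vanish are

- $L_{r',t+1}$ for $r'<r$;
- $L_{r',t-1}$ for $r'>r$;
- both $L_{r,t-1}$ and $L_{r,t+1}$.

The last two gradients differ by a nonzero multiple of $\nabla T$. So the $D$ gradients are independent, by Lemma 3.1.

Along the curve, $\varphi$ is a convex function of $T$. Its slope is $1$ after the last corner, and increases by at least $4C-2>1$ at each corner. Hence the slope is negative everywhere before the last corner.

Let $a^-<a^+$ be the slopes just before and after $X^k$. Let $L$ be the sum of the vanishing functions with $r'\ne r$. In the coordinates of Lemma 3.1 we see that

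$$\nabla\varphi=\nabla L+\nabla L_{r,t-1}+a^-\nabla T=\nabla L+\nabla L_{r,t+1}+a^+\nabla T.$$

Eliminating $\nabla T$ gives

$$\nabla\varphi=\nabla L+\frac{a^+}{a^+-a^-}\nabla L_{r,t-1}-\frac{a^-}{a^+-a^-}\nabla L_{r,t+1}.$$

All coefficients are positive, except that the coefficient of $\nabla L_{r,t-1}$ is negative when $k<\Lambda$. They are at most $1+4CND$ in absolute value. The $D-1$ functions other than $L_{r,t-1}$ vanish on the next segment of the curve. This proves (a)–(c).

Finally, $X^k$ and $v[t]$ differ by at most $2CND\varepsilon$ in $T$ and in every $y_{r'}$. Lemma 3.1 gives (3.2). □

We now group the inequalities. Each $\tau\in\mathcal T$ has a unique representation

$$\tau=\tau_h(\alpha)=\sum_{h<l<d}2^l\alpha_l, \tag{3.3}$$

where $0\le h\le d-1$ and $\alpha=(\alpha_{h+1},\dots,\alpha_d)$ consists of signs with $\alpha_d=1$. Indeed, $h=d-1$ for $\tau=0$, and otherwise $2^{h+1}$ is the largest power of two dividing $\tau$. We call $h$ the *class* of $\tau$.

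Put $\gamma_h=1$ and $\gamma_l=-1$ for $l<h$. Since $\sum_{l\le h}2^l\gamma_l=1$, the sign vectors of $\tau+1$ and $\tau-1$ are

$$(\gamma,\alpha)\quad\text{and}\quad(-\gamma,\alpha). \tag{3.4}$$

Fix $h$. A *block* is a pair $B=(l,s)$ with $h<l\le s<d$. The *state* of $B$ in $\alpha$ is $\alpha_B=(\alpha_l,\alpha_s,\alpha_{s+1})$, so a block has at most eight states. For a sign vector $\beta$, we define $\beta_B$ and $\tau_h(\beta)$ by the same formulas.

**Lemma 3.3.** *For each block $B$ and state $\sigma$ there is a polynomial $g_B(\sigma;\beta)$ of degree at most two in $\beta$ such that, for all $\alpha$ and all sign vectors $\beta$,*

$$d^2\big[(R_{d-1}-\tau_h(\alpha))^2-R_h^2\big]=\sum_B g_B(\alpha_B;\beta). \tag{3.5}$$

*Moreover, $g_B(\sigma;\beta)=0$ if $\sigma=\beta_B$, and $g_B(\sigma;\beta)\ge2$ otherwise.*

*Proof:* For $s>h$ put $\theta_s=\alpha_s\beta_s$ and $\delta_s=1-\theta_s\in\{0,2\}$. Thus $\delta_d=0$. For $h\le s<d$ let

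$$Q_s=\sum_{h<l\le s}2^l\alpha_l,\qquad \Phi_s=(R_s-\theta_{s+1}Q_s)^2.$$

Then $\Phi_h=R_h^2$ and $\Phi_{d-1}=(R_{d-1}-\tau_h(\alpha))^2$.

For $s>h$ we have $R_s-\theta_sQ_s=R_{s-1}-\theta_sQ_{s-1}$. Consequently

$$\Phi_s-\Phi_{s-1}=2(\theta_s-\theta_{s+1})R_sQ_s=2U_s\,\alpha_sQ_s,$$

where

$$U_s=(\beta_s-\alpha_s\alpha_{s+1}\beta_{s+1})R_s=(1-\theta_s\theta_{s+1})|R_s|.$$

So $U_s=0$ if $\delta_s=\delta_{s+1}$, and $U_s\ge2$ otherwise. Furthermore,

$$\alpha_sQ_s=\sum_{h<l\le s}\omega_{ls},\qquad\text{where}\quad \omega_{ss}=2^{h+1},\quad \omega_{ls}=2^l(1+\alpha_l\alpha_s)\ \text{ for } l<s.$$

Hence the left side of (3.5) is the sum over all blocks of the nonnegative terms $2d^2\omega_{ls}U_s$.

These terms can vanish when $\alpha_B\ne\beta_B$, so we add corrections whose sum is zero. Define integers $n_s\ge0$ by collecting terms:

$$\sum_{B=(l,s)}(\delta_l+\delta_s+\delta_{s+1})=\sum_{h<s<d}n_s\delta_s.$$

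Put $W_{ss}=n_{h+1}+\dots+n_s$, and $W_{ls}=0$ for $l<s$. There are at most $d^2/2$ blocks, so $W_{ss}\le3d^2/2$. Define

$$g_B(\alpha_B;\beta)=2d^2\omega_{ls}U_s-W_{ls}(\delta_s-\delta_{s+1})+(\delta_l+\delta_s+\delta_{s+1}). \tag{3.6}$$

This depends on $\alpha$ only through $\alpha_B$, and has degree at most two in $\beta$. Summation by parts gives $\sum_sW_{ss}(\delta_s-\delta_{s+1})=\sum_sn_s\delta_s$, which proves (3.5).

If $\alpha_B=\beta_B$, every term of (3.6) vanishes. Otherwise the last term is at least $2$, and it suffices to show that the first two have a nonnegative sum. The second term is nonzero only when $l=s$ and $\delta_s\ne\delta_{s+1}$. In that case its absolute value is at most $3d^2$, while the first term is at least $8d^2$. □

**Lemma 3.4.** *There is a number $\eta=2^{-O(d)}$, independent of $\varepsilon$ and at most $1/(2D)$, with the following property. For each $r$ and $h$ there is a function $G_{rh}$, equal to an affine function plus a sum of positive parts of affine functions, such that for every sign vector $\beta$*

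$$G_{rh}(X)=-L_{r,\tau_h(\beta)}(X)\qquad\text{whenever }\|X-v(\beta)\|_\infty<\eta. \tag{3.7}$$

*On this neighborhood no hinge of $G_{rh}$ vanishes, and the signs of the hinges depend only on $\tau_h(\beta)$.*

*Proof:* Let $\tau=\tau_h(\alpha)$, and abbreviate $\mu=\mu_{r\tau}$, $\nu=\nu_{r\tau}$. Expanding (3.1) gives

$$L_{r\tau}=C\big\langle(R_{d-1}-\tau)^2-1\big\rangle+X_r+Z,\qquad Z=-\mu-\nu T+\nu\tau+r\varepsilon(2C\tau+\nu).$$

Let $r$ be the pair $(p,q)$. By (3.4),

$$(\mu,\nu)=\begin{cases}(\alpha_p\alpha_q,\,0)&\text{if }h<p,\\ (0,\,\gamma_p\alpha_q)&\text{if }p\le h<q,\\ (\gamma_p\gamma_q,\,0)&\text{if }q\le h.\end{cases}$$

Substitute these values and (3.3) into $Z$. Each resulting term is a product of at most two of $\alpha_{h+1},\dots,\alpha_{d-1}$ with a constant or, for at most one term, with $\pm T$. At any $v(\beta)$, the absolute values of the terms sum to at most

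$$1+(N-1)+(N-2)+(N-2)+1<3N.$$

Assign a term containing only $\alpha_l$ to the block $(l,l)$. Assign a term containing $\alpha_l\alpha_s$, $l<s$, to the block $(l,s)$. Let $Z_B(\alpha_B)$ be the sum of the terms assigned to $B$, and let $Z_0$ be the sum of those free of $\alpha$. Define affine functions

$$A_0=C\langle R_h^2-1\rangle+X_r+Z_0,\qquad A_B(\sigma)=K\langle g_B(\sigma;\cdot)\rangle+Z_B(\sigma).$$

By (3.5) and the uniqueness of $\langle\cdot\rangle$, we have identically on $\mathbb R^D$

$$L_{r,\tau_h(\alpha)}=A_0+\sum_BA_B(\alpha_B). \tag{3.8}$$

Now set

$$G_{rh}=-A_0+\sum_B\Big[-K+\sum_\sigma\big(K-A_B(\sigma)\big)^+\Big]. \tag{3.9}$$

Recall that $K=4N$. By Lemma 3.3, the value of the hinge $K-A_B(\sigma)$ at $v(\beta)$ exceeds $N$ if $\sigma=\beta_B$, and is less than $-N$ otherwise.

The linear parts of the hinges do not depend on $\varepsilon$, and their coefficients are at most $2^{O(d)}$ in absolute value. So these signs persist within a distance $\eta=2^{-O(d)}$ of $v(\beta)$, and we may take $\eta\le1/(2D)$. There the bracket in (3.9) equals $-A_B(\beta_B)$. Now (3.7) follows from (3.8). □

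**Lemma 3.5.** *There is a program of length $O(d^2)$ that contains the linear part of $-\varphi$, and in terms of which every $G_{rh}$ has the form (2.2).*

*Proof:* We ignore constant terms. For each $s<d$, compute the following.

(i) The two forms $\langle(\beta_s\pm\beta_{s+1})R_s\rangle$, by Horner's rule, and their multiples by $2C\cdot2^a$ for $0\le a\le d$.

(ii) The multiples $aKX_{sd}$ and $adKX_{sd}$ for $1\le a\le3d$.

(iii) The form $\langle R_s^2\rangle$, from $R_s^2=R_{s-1}^2+2^{s+1}\beta_sR_{s-1}+4^s$ with $R_{-1}=0$, and its multiple by $C$.

This takes $O(d)$ entries for each $s$. The forms $T$ and $-\varphi$ take $O(d^2)$ more.

A hinge of (3.9) has linear part $-K\langle g_B(\sigma;\cdot)\rangle+\chi T$, with $\chi\in\{-1,0,1\}$. By (3.6), it is a signed sum of a bounded number of the forms just computed. Here we use that any multiple of $KX_{sd}$ by a positive integer up to $3d^2$ is a sum of at most two forms from (ii).

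If $B=(l,s)$ with $l<s$, this linear part is determined by $(B,\sigma,\chi)$. If $l=s$, it is determined by $(h,s,\sigma,\chi)$. In all there are $O(d^2)$ such labels. Give each label its own entry, so that different hinges of one function use different entries.

Finally, add new entries for the forms $-X_r$ and $-C\langle R_h^2\rangle+\chi T$. The linear part of each $-A_0$ is the sum of two of these. □

**Proof of Theorem 2.2.** Choose $\varepsilon=2^{-O(d)}$ with $6CN^2D\varepsilon<\eta$. This implies $\varepsilon\le1/(2CD)$. Take the functions $G_{rh}$ and the program of Lemma 3.5, and let $z_o$ be the linear part of $-\varphi$.

By (3.2), each $X^k$ is at distance less than $\eta$ from the corresponding point $v[t]=v(\beta)$. Near $X^k$, therefore, every $G_{rh}$ coincides with $-L_{r,\tau_h(\beta)}$ and has no vanishing hinge.

The numbers $\tau_0(\beta),\dots,\tau_{d-1}(\beta)$ are distinct, because their classes differ. By (3.4) they include $t-1$ and $t+1$. Hence the vanishing $G_{rh}$ correspond one to one to the vanishing $L_{r\tau}$. Lemma 3.2 now gives (a), (b) and the increase of $z_o$.

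Suppose $L_{r\tau}$ vanishes at both $X^k$ and $X^{k+1}$, and let $h$ be the class of $\tau$. The sign vectors belonging to both points satisfy $\tau_h(\beta)=\tau$. By Lemma 3.4, $G_{rh}$ vanishes at both points and its hinges have the same signs. This proves (c).

All constants are explicit rationals with $O(d)$ digits, and $X^1$ is found by solving one linear system. □

## 4. Proof of Theorem 2.1

We now regard the entries $z_i$ as independent variables, one for each client, and the $G_j$ as functions of these variables. We call these functions the *path constraints*.

The variables will be tied together by *equations* $G_j=\sum_{i\in E_j}z_i=0$. These have the form (2.2) with $b_j=0$ and $H_j=\emptyset$. A site imposes only an inequality, so every equation needs a multiplier in $(0,1)$ that keeps it from being dropped. Also, the objective must become the sum of all the variables. We add equations in three stages.

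*Stage 1.* For each entry of the program after the first $D$, impose its defining equation, $z_i+z_a=0$ or $z_i+z_a+z_b=0$.

**Lemma 4.1.** *There is a bound $V=2^{O(d^2)}$ such that, at the point determined by any $X^k$,*

$$e_o=\sum_j\xi_j\nabla G_j,\qquad |\xi_j|\le V. \tag{4.1}$$

*The sum is over the equations of Stage 1 and the $D$ vanishing path constraints. The latter have the coefficients of Theorem 2.2(b).*

*Proof:* Let $w=e_o-\sum\xi_j\nabla G_j$, summing over the vanishing path constraints only. By Theorem 2.2(b) and the chain rule, $w$ is orthogonal to every solution of the equations. So $w$ is a combination of their gradients.

To bound the coefficient of one equation, take the vector $\zeta$ whose first $D$ coordinates vanish, and which gives this equation the value $1$ and the others the value $0$. Forward substitution shows that $\|\zeta\|_\infty\le2^{m_0}$. The coefficient equals $w^T\zeta$, and $\|w\|_1\le2^{O(d)}$. □

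*Stage 2.* This stage makes the objective small. Put $o(0)=o$. For $s=1,\dots,\kappa$, introduce three new variables $z_a,z_b,z_{o(s)}$ and the equations

$$z_{o(s-1)}+z_a+z_b=0,\qquad z_a+z_{o(s)}=0,\qquad z_b+z_{o(s)}=0.$$

They determine the new variables, and give $z_{o(s)}=z_{o(s-1)}/2$. The sum of the last two gradients, minus the first, is $2e_{o(s)}-e_{o(s-1)}$. By induction,

$$e_{o(\kappa)}=2^{-\kappa}e_o+\sum_{j\text{ in Stage 2}}\pi_j\nabla G_j,\qquad |\pi_j|\le\tfrac12. \tag{4.2}$$

*Stage 3.* This stage balances the variables. Put $\rho=m_0\ge3$. For each variable introduced so far, let $\deg(i)$ be the number of equations containing it, increased by one if $i=o(\kappa)$. Then $\deg(i)\le\rho$.

Introduce $\rho+1$ new variables and $\rho+1$ new equations. The $s$th equation contains every new variable except the $s$th, and every old variable $i$ with $s\le\rho-\deg(i)$. On the new variables, the matrix of these equations is the all-ones matrix minus the identity, which is nonsingular.

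Now $z_{o(\kappa)}$ occurs in exactly $\rho-1$ equations, and every other variable in exactly $\rho$. That is,

$$\rho e=e_{o(\kappa)}+\sum_{\text{equations }j}\nabla G_j. \tag{4.3}$$

There are $m=2m_0+3\kappa+1$ variables and $m-D$ equations. Choose $\kappa=O(d^2)$ so that $2^\kappa>mV$. The equations determine all the variables from the first $D$. Let $z^k\in\mathbb R^m$ be the solution that extends $X^k$.

**Lemma 4.2.** *Exactly $m$ of the functions $G_j$, counting the equations, vanish at $z^k$, and their gradients are linearly independent. The coefficients in $e=\sum_jx_j\nabla G_j(z^k)$ satisfy the bounds of Theorem 2.1(b). Moreover, $e^Tz^k$ is strictly increasing in $k$.*

*Proof:* The $m-D$ equations are independent. On their solution space, the gradients of the $D$ vanishing path constraints are independent by Theorem 2.2(a). This proves the first assertion.

Substituting (4.1) and (4.2) into (4.3) gives

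$$\rho x_j=\begin{cases}2^{-\kappa}\xi_j&\text{for a path constraint,}\\ 1+2^{-\kappa}\xi_j&\text{in Stage 1,}\\ 1+\pi_j&\text{in Stage 2,}\\ 1&\text{in Stage 3.}\end{cases}$$

For an equation, $1/(2\rho)\le x_j\le3/(2\rho)<1$. For a path constraint, $x_j$ has the sign of $\xi_j$, and $|x_j|<1/m$.

Finally, (4.2) and (4.3) give $\rho e^Tz^k=2^{-\kappa}z_o(X^k)$, which is strictly increasing. □

**Proof of Theorem 2.1.** Let $M\ge1$ bound all $|z_i^k|$, all $|b_j|$, and all $|b_{ij}|$ with $i\in H_j$. Since $X^k\in[-2,2]^D$, such a bound $M=2^{O(d^2)}$ can be computed without listing the points. Give every site the fixed cost $f=8mM$.

Create one site for each $G_j$. Extend the definition of $b_{ij}$ by

$$b_{ij}=\frac{f+b_j}{|E_j|}\quad(i\in E_j),\qquad b_{ij}=-\frac f2\quad(i\notin E_j\cup H_j),$$

and put

$$c_{ij}=z_i^1+b_{ij}-3f,\qquad u^k=z^1-z^k-3fe. \tag{4.4}$$

Then $c_{ij}-u_i^k=z_i^k+b_{ij}$. This is positive for $i\in E_j$, because $b_{ij}\ge7M$. It is nonzero for $i\in H_j$, and negative for all other $i$. Therefore

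$$S_j(z^1-z-3fe)=G_j(z)\qquad\text{for all } z \text{ near } z^k. \tag{4.5}$$

Since $|E_j|\ge2$, we also have $-f<c_{ij}+3f<3f/4$ for these sites.

Next create two more sites for each client $i$. Their profits for client $i$ are $-3f+4f/5$ and $-3f+3f/4$, and their profits for all other clients are $-4f$. For these sites,

$$S_j(u^k)\le4f/5+2M-f<0,$$

so they give rise to no activity at any $u^k$.

Statements (a)–(c) now follow from (4.5), Lemma 4.2 and Theorem 2.2. The second largest profit of every client is $-3f+3f/4$, and $u^1=-3fe$. This proves (d).

All the numbers $-c_{ij}$ lie in $[2f,4f]$. Placing any two clients, and any two sites, at distance $3f$ therefore gives a metric. The number of sites is $d(D-1)+(m-D)+2m=O(d^3)$. The data are rationals of polynomial length, and multiplying them and the $u^k$ by a common denominator of the data preserves (a)–(d). □

## 5. The Algorithm on These Instances

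**Theorem 5.1.** *On the instance of Theorem 2.1, start the projection method at either standard initial point. In exact arithmetic, with LS1 or LS2 and with any dropping rule, its successive iterates are $u^1,\dots,u^\Lambda$. It therefore performs $\Lambda\ge2^d$ line searches.*

*Proof:* Consider the ray $u^1+\theta e$, $\theta\ge0$. Each $S_j$ is nonincreasing along it, and is strictly decreasing at $\theta=0$ if $j\in J^o(u^1)$. So all $S_j$ are negative for $\theta>0$. By (d), the first search direction is $-e$, and nothing stops the search before $u^1$.

By (2.1), $m=\sum_jx_j^1|I_j^+|$ at $u^1$. Hence the derivative of $F$ beyond $u^1$ is

$$-m+\sum_{j\in J^o}|I_j^+|=\sum_{j\in J^o}(1-x_j^1)|I_j^+|>0.$$

Both line searches therefore stop at $u^1$.

Now suppose the method is at $u^k$, with $k<\Lambda$. By (a), the point is stationary and its multipliers are unique. By (b), exactly one activity may be dropped.

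Let $w=u^{k+1}-u^k$. By (a) and (c), each of the $m-1$ retained functions $S_j$ is affine near the segment $[u^k,u^{k+1}]$ and vanishes on it. So $w$ spans the subspace orthogonal to their gradients. Since $e^Tw<0$, the search direction is a positive multiple of $w$. The segment lies in $\mathcal P$ by convexity, and $F$ decreases along it. Neither line search stops before $u^{k+1}$.

Let $j$ be the one activity at $u^{k+1}$ that is not among those retained, and put $s=\nabla S_j(u^{k+1})^Tw$. Since $S_j\le0$ on the segment, $s\ge0$. By (2.1), $e^Tw=-x_j^{k+1}s$, so $s\ne0$. The derivative of $F$ beyond $u^{k+1}$ is thus

$$e^Tw+s=(1-x_j^{k+1})s>0.$$

Both line searches stop at $u^{k+1}$. At $u^\Lambda$, the optimality test succeeds by (b). □

**Remarks**

(a) Each $u^k$ is a simple vertex of $\mathcal P$. Along the edge on which $S_j$ decreases at unit rate, $F$ changes at rate $x_j^k$. So $u^1,\dots,u^\Lambda$ is the only monotone edge path from $u^1$ to the optimum. The bound applies to every method that starts at $u^1$ and descends along edges of $\mathcal P$.

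(b) The treatment of degeneracy plays no role. Nor does it help to drop all violated activities at once, since there is only one.

(c) Properties (a)–(c) of Theorem 2.1 rest on nonsingular linear systems and strict inequalities. They survive all sufficiently small perturbations of the $c_{ij}$ and $f_j$. The perturbed path is still forced if the method is started at the perturbed vertex $u^1$.

## 6. Relationship with the Simplex Method and Erlenkotter's Heuristic

We use the following theorem of Kalai [15, Theorem 3.10]; see also [11]. Suppose a generic linear function attains its optimum on a pointed polyhedron of dimension $a$ with at most $b$ facets. Then from every vertex some monotone path of at most $2b^{1+\log_2a}$ edges reaches the optimum.

The polyhedron of (1.2) has dimension $mn+m+n$ and at most $2mn+2n$ facets. By Theorem 2.1(a), the point

$$u=u^1,\qquad w_{ij}=(c_{ij}-u_i^1)^+,\qquad t=0$$

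is one of its vertices. Make the objective generic by adding a sufficiently small positive combination of the slacks. Kalai's theorem then gives a path of $2^{O(\log^2d)}$ edges from this vertex to an optimum, along which the original objective never increases. In $\mathcal P$, the only such path has $\Lambda-1\ge2^d-1$ edges.

There is no conflict with Kalai's theorem, or with the polynomial Hirsch conjecture, because $\mathcal P$ has exponentially many facets. The part of $\mathcal P$ on which one site is active is in general a union of many facets.

We turn to Erlenkotter's heuristic [10]. As explained in [7, Section 6], its descent and adjustment steps use directions with entries in $\{-1,0,1\}$. One might try to leave the long path by inserting such steps between the iterations. None of them gives an improvement.

**Proposition 6.1.** *No vector $w\in\{-1,0,1\}^m$ is a descent direction for $F$ at any $u^k$.*

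*Proof:* For $j\in J^o(u^k)$ put $s_j=\nabla S_j^Tw$. This is an integer with $|s_j|\le m$. By (2.1), the directional derivative is

$$e^Tw+\sum_js_j^+=\sum_j\big(s_j^+-x_j^ks_j\big).$$

The terms on the right with $0<x_j^k<1$ are nonnegative. At most one term remains, and it is at least $-m|x_j^k|>-1$. The left side is an integer, so it is nonnegative. □

Conn and Cornuéjols also suggest starting from the solution that Erlenkotter's heuristic finds from scratch. Theorem 5.1 does not cover that initial point.

## 7. Extensions

Disser and Skutella [9] showed that the iterates of the simplex method with Dantzig's rule can encode NP-hard problems. For the projection method, the same is true under every rule.

**Proposition 7.1.** *Fix any dropping rule and either line search. Given a metric instance, a client $i$ and a rational number $b$, it is NP-hard to decide whether some iterate of the method, started at $u=0$, has $u_i<b$.*

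*Proof:* We reduce from the maximum cut problem. Take a graph with vertices $0,\dots,d-1$ and edge set $\mathcal E$, and a target cut size $a\ge1$. Append to the program the form

$$z_i=-\sum_{pq\in\mathcal E}X_{pq},$$

which takes $O(d^2)$ entries, and carry out the construction of Section 4.

At $v(\beta)$, this form equals twice the size of the cut defined by $\beta$, minus $|\mathcal E|$. Every $X^k$ lies within $\eta\le1/(2D)$ of some $v(\beta)$, so $z_i^k$ differs from that value by at most $1/2$. Every $\beta$ occurs in this way, except the two with $\beta_0=\dots=\beta_{d-1}$, whose cuts are empty.

Hence a cut of size at least $a$ exists if and only if $z_i^k>2a-|\mathcal E|-1$ for some $k$. By (4.4), this condition is $u_i^k<b$, where, before the final scaling,

$$b=z_i^1-3f-2a+|\mathcal E|+1<0.$$

The initial point does not satisfy it, and by Theorem 5.1 the remaining iterates are exactly the $u^k$. □

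Theorem 2.2 does not refer to facility location. It shows that descent along edges can be forced to take $2^{\Omega(\sqrt D)}$ steps in dimension $D$, under $O(D^{3/2})$ constraints that each consist of an affine function and $O(D)$ positive parts. It may therefore be useful for other linear programs that have a condensed form.

Our instances have limitations. Their data have polynomial length but exponential magnitude. The triangle inequality is obtained by adding a large constant to all distances, so nothing follows about planar instances such as those arising from road maps. We do not know whether a good dropping rule exists for planar instances or for polynomially bounded data. Nor do we know whether the exponent $\sqrt m$ can be raised to $m$ with polynomially many sites, or whether $\mathcal P$ can have superpolynomial diameter when paths need not be monotone.
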